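# Four Elicitation Laws for Markov Decision Processes with Ordinal Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal rewards are meant to spare the designer of a Markov decision process (MDP) the work of assigning numbers. We determine how much of this work can be spared. Suppose that the true rewards lie in $[0,1]$, that only ordinal information about them is given, and that the number of questions put to the designer may not grow with the problem. We prove that, for every kind of ordinal information, the best guarantee as a function of the optimal value $v$ is exactly one of $v$, $1-\sqrt{1-v}$, $v/2$ and $0$. Three combinatorial patterns decide which law applies. A total order gives $1-\sqrt{1-v}$. Half of the optimum and a regret of $1/4$ can thus be approached at a cost independent of the number $n$ of rewards, whereas any fixed improvement on the law takes $\log_2 n-O(1)$ questions. Finally, we attain this law by linear programming, combining reference points and quantiles.

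## 1 INTRODUCTION

It is usually easier to rank the rewards of a planning problem than to quantify them. For this reason, Weng [18, 19] studied Markov decision processes (MDP) whose rewards are only ordered. He proposed two criteria for them: the probability of beating a reference point, which goes back to [5], and the quantiles of the distribution of rewards. He also observed that two rewards need no elicitation, whereas the numeric values matter when there are more. This leaves open how much elicitation an order really saves, and at what loss in the quality of the policy.

Much work has been devoted to eliciting rewards economically. In [14], queries are selected by minimax regret. For ordered rewards, [20] finds an optimal policy with a number of queries polynomial in the size of the problem, and [10] reduces this number in practice. In [15], the number of comparisons is nearly linear in the number of objectives. In voting, rankings supplemented by polylogarithmically many cardinal queries per voter give a constant fraction of the optimal welfare [2, 8]. The binary search used in [2] carries over to MDPs, where it gives regret $\varepsilon$ with $O(\varepsilon^{-1}\log n)$ queries on $n$ ordered rewards. All these bounds grow with the problem.

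In this paper, we ask what can be guaranteed when the number of questions is *independent of the problem*, that is, of the numbers of states, actions and rewards, and of the discount factor. We allow any ordinal information, such as a total order, a partial order, a list of candidate orders or single-peakedness. Our main result (Theorem 1) is a complete answer. If $v\in[0,1]$ is the optimal normalized value, the best guarantee is always one of
$$v,\qquad 1-\sqrt{1-v},\qquad v/2,\qquad 0 .$$
The totally ordered rewards of [19] obey the second law: the attainable loss is the square root of the optimal loss. We attain this law with $O(\varepsilon^{-2}\log(1/\varepsilon))$ queries (Theorem 2), by a method that uses both criteria of [19]. For partial orders of bounded width, we obtain a multiplicative guarantee close to $1/2$ (Theorem 3).

Some of our tools are borrowed. Extracting unavoidable patterns by Ramsey's theorem is classical (see, e.g., [3]). Bounded dominating sets appear in [4], and obtaining them by a minimax argument followed by sampling is an idea of [1]. Using a solution as its own reference point is the idea of maximal lotteries [9], applied to MDPs in [11, 6].

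Section 2 gives the background and a motivating example. Section 3 defines ordinal models and elicitation. Section 4 proves the four laws, and Section 5 presents the solving methods.

## 2 BACKGROUND

Let $E$ be a finite set of symbolic rewards. An *MDP over $E$* consists of finite sets $S$ and $A$ of states and actions, a transition function $T$, a reward function $r\colon S\times A\to E$, a discount factor $\beta\in(0,1)$ and an initial distribution $\mu$. Policies may be randomized and history-dependent. As in [19], a policy $\pi$ is summarized by its *distribution of rewards*
$$f^\pi(x)=(1-\beta)\sum_{i\ge0}\beta^i\,\Pr{}^{\pi}_{\mu}\big(r(s_i,a_i)=x\big),\qquad x\in E .$$
Let $K$ be the set of these distributions.

**Proposition 1** ([12, Section 6.9]). *The set $K$ is the convex hull of the distributions of the stationary deterministic policies. It consists of the vectors $f(x)=(1-\beta)\sum_{r(s,a)=x}\xi_{sa}$, where $\xi\ge0$ satisfies*
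$$\sum_a \xi_{sa}-\beta\sum_{s',a}T(s',a,s)\,\xi_{s'a}=\mu(s)\quad\text{for all } s .$$

A *utility* $u\colon E\to[0,1]$ turns the model into a standard MDP. The normalized value of $f\in K$ and the optimal value are
$$V(f,u)=\sum_x f(x)u(x),\qquad V^*(u)=\max_{f\in K}V(f,u).$$
The *regret* of $f$ is $V^*(u)-V(f,u)$. We write $[\,\cdot\,]$ for the indicator of a condition, and
$$\sigma(v)=1-\sqrt{1-v}\qquad(v\le1).$$
On $[0,1]$, we have $\sigma(v)\ge v/2$ and $\sigma(v)\ge v-1/4$.

**Tools.** Besides the minimax theorem and standard inequalities, we use four published results.

- *Ramsey* [13]. For all $k,h$, there is $\alpha$ such that every $k$-coloring of the pairs of $\{1,\dots,\alpha\}$ is constant on the pairs of some $h$-element subset.
- *Vapnik and Chervonenkis* [17]. For all $N$ and $\delta>0$, there is $m$ with the following property. If a family of subsets of a finite set shatters no set of size $N$, then every distribution agrees within $\delta$, on all members of the family, with the empirical distribution of some sequence of $m$ points.
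- *Dilworth* [7]. A finite partial order of width $w$ (the size of its largest antichain) can be partitioned into $w$ chains.
- *Vaidya* [16]. Let $Q\subset\mathbb R^d$ be a convex set that lies within distance $2^L$ of the origin and contains a ball of radius $2^{-L}$. Suppose that, for each proposed $z\notin Q$, an oracle returns $c\neq0$ with $Q\subset\{z': c\cdot z'\ge c\cdot z\}$. Then a deterministic algorithm proposes a point of $Q$ within $O(d(L+\log d))$ calls, using a number of arithmetic operations polynomial in $d$ and $L$.

**Motivations of this work.** An order and a few answers cannot always lead to a nearly optimal policy.

**Example 1.** *Let $E=\{x_1<\dots<x_N<y_N<\dots<y_1\}$ and $\beta=1/2$. In the initial state, action $i$ yields $x_i$ at once and $y_i$ forever after. For an unknown $t$, the utility is $0$ below $x_t$, is $1$ from $y_t$ on, and is $1/2$ otherwise. Action $t$ is worth $3/4$ and every other action is worth $1/2$. Doing noticeably better than $1/2$ amounts to guessing $t$, which takes about $\log_2N$ questions.*

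One might expect more elaborate MDPs to be much worse. They are not: $1/2=\sigma(3/4)$, and this example turns out to be extremal.

## 3 ORDINAL MODELS AND ELICITATION

Information is ordinal when it is unaffected by a monotone change of scale. Accordingly, an *ordinal model* is a pair $(E,U)$, where $U$ is a nonempty set of utilities on $E$ satisfying:

**O.** If $u\in U$ and $h\colon[0,1]\to[0,1]$ is nondecreasing, then $h\circ u\in U$.

The model of a total or partial order on $E$ consists of all nondecreasing utilities. In general, $U$ need not be convex.

An *elicitation procedure* knows the MDP and $U$, but not the true utility $u\in U$. It asks yes/no questions about $u$, adaptively and possibly at random, and then returns a policy. Our positive results use only *bound queries* [14], of the form "is $u(x)\ge\theta$?". Such a query compares $x$ with a lottery that gives utility $1$ with probability $\theta$ and utility $0$ otherwise. Our negative results hold for arbitrary yes/no questions.

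Let $\mathcal M$ be a nonempty family of ordinal models, for instance all finite total orders. A function $\varphi\colon[0,1]\to\mathbb R$ is *attainable on $\mathcal M$* if, for each $\varepsilon>0$, there is an integer $q$ with the following property. For every $(E,U)\in\mathcal M$ and every MDP over $E$, some procedure asks at most $q$ questions and returns a policy $\pi$ with
$$\mathbb E\,V(f^\pi,u)\ \ge\ \varphi(V^*(u))-\varepsilon\qquad\text{for all }u\in U .$$

Attainability will depend on three patterns. Each consists of utilities $u_1,\dots,u_N\in U$ and rewards $x_i,y_i\in E$ such that the following holds for all $i,t\in\{1,\dots,N\}$. We call $N$ the *size* of the pattern.

| Pattern | $u_t(x_i)$ | $u_t(y_i)$ |
|---|---|---|
| diagonal | $[i=t]$ | not used |
| crossing | $[i\ge t]$ | $[i\le t]$ |
| nesting | $\frac12[i\ge t]$ | $\frac12+\frac12[i\le t]$ |

Example 1 is a nesting.

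## 4 THE FOUR LAWS

### 4.1 Obstructions

Each pattern limits what a few questions can achieve.

**Proposition 2.** *Suppose that $(E,U)$ contains a diagonal, a crossing or a nesting of size $N$, and let $\varphi(v)$ be $0$, $v/2$ or $\sigma(v)$ respectively. For all $v\in[0,1]$ and $\beta\ge1/2$, there is an MDP over $E$ with discount factor $\beta$ on which every procedure asking at most $q$ questions satisfies*
$$\mathbb E\,V(f^\pi,u)\le\varphi(v)+2^q/N$$
*for some $u\in U$ with $V^*(u)=v$.*

*Proof.* We define distributions $f_i$ and utilities $u'_t$, which belong to $U$ by O.

- For a diagonal, $f_i$ is concentrated on $x_i$, and $u'_t=vu_t$.
- For a crossing, $f_i$ gives mass $1/2$ to each of $x_i$ and $y_i$, and $u'_t=vu_t$.
- For a nesting, let $\lambda=\sqrt{1-v}$. Then $f_i$ gives mass $\lambda$ to $x_i$ and $1-\lambda$ to $y_i$, and $u'_t$ is $u_t$ with the value $1/2$ replaced by $1-\lambda$.

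In each case, $V(f_i,u'_t)$ equals $v$ if $i=t$ and $\varphi(v)$ otherwise. For a nesting, these two values are $\lambda(1-\lambda)+(1-\lambda)=1-\lambda^2$ and $1-\lambda$.

We build an MDP in which $K$ is the convex hull of the $f_i$. Let $\nu\le1/2$ be the smaller of the two masses in $f_i$, with $\nu=0$ for a diagonal. In the initial state, action $i$ yields the heavier reward of $f_i$. With probability $\nu/\beta$, it leads to an absorbing state yielding the lighter reward. Otherwise, it leads to an absorbing state yielding the heavier one.

Fix the random choices of a procedure. It then has at most $2^q$ possible outputs, each a mixture of the $f_i$. Let $p_t$ be the weight of $f_t$ in the output for $u'_t$. The weights of each output sum to one, so $\sum_tp_t\le2^q$. The value obtained for $u'_t$ is at most $\varphi(v)+p_t$. Averaging over $t$ and over the random choices gives the result. □

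In particular, on $n$ totally ordered rewards, exceeding $\sigma(v)$ by $\delta$, even at a single value of $v$, takes at least $\log_2(\delta\lfloor n/2\rfloor)$ questions. Ties play no role here, since making the utilities strictly increasing changes all values by arbitrarily little.

### 4.2 Classification

We now show that there is no other obstruction. The key lemma states that, among sufficiently many decision-makers, one is well served by the choice of another.

**Lemma 1.** *For all $N$ and $\varepsilon>0$, there is $\alpha$ with the following property. Let $(E,U)$ contain no diagonal of size $N$. For any distributions $f_1,\dots,f_\alpha$ on $E$ and any $u_1,\dots,u_\alpha\in U$, there are $i\ne j$ such that*
$$V(f_j,u_i)\ge\varphi\big(V(f_i,u_i)\big)-\varepsilon ,$$
*where $\varphi(v)=v/2$. If there is also no crossing of size $N$, this holds with $\varphi=\sigma$. If there is moreover no nesting of size $N$, it holds with $\varphi(v)=v$.*

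*Proof.* **Discretization.** By O, the indicator of each level set $\{u\ge\theta\}$, for $u\in U$, belongs to $U$. These sets shatter no set of size $N$, since that would give a diagonal. Fix $\delta>0$. By [17], we can replace each $f_i$ by the empirical distribution of points $x_i^1,\dots,x_i^m$, with error at most $\delta$ on every level set. Here $m$ depends only on $N$ and $\delta$. As $u=\int_0^1[u\ge\theta]\,d\theta$, the error is also at most $\delta$ on every $u\in U$.

Next, round each $u_i$ down to multiples of $\delta$, which keeps it in $U$. Altogether, each $V(f_j,u_i)$ moves by at most $2\delta$. Since $\varphi$ is uniformly continuous on $[0,1]$, it suffices to choose $\delta$ small and to prove the claim with $\varepsilon=0$ for the modified data.

**Homogenization.** Color each pair $i<j$ by the vector
$$\big(u_j(x_i^p),\,u_i(x_i^p),\,u_i(x_j^p)\big)_{p\le m}.$$
The number of colors depends only on $N$ and $\delta$. For $\alpha$ large enough, Ramsey's theorem gives a homogeneous set of $2N+2$ indices. Drop the last one and renumber the others $1,\dots,2N+1$. There are then numbers $a_p,b_p,c_p$ such that
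$$u_i(x_j^p)=\begin{cases}a_p&\text{if }j<i,\\ c_p&\text{if }j=i,\\ b_p&\text{if }j>i.\end{cases}$$
Their means over $p$ are $a=V(f_1,u_2)$, $c=V(f_2,u_2)$ and $b=V(f_3,u_2)$. It remains to prove that $\max(a,b)\ge\varphi(c)$.

**No diagonal.** For every $p$, we have
$$c_p\le\max(a_p,b_p).\tag{1}$$
Otherwise, the utilities $[u_t\ge c_p]$ and the rewards $x_i^p$ would form a diagonal. Hence $c\le a+b$, which proves the first claim.

**Finding the other patterns.** Call $p$ *rising* if $a_p<b_p$ and *falling* if $a_p>b_p$. Its *span* is $(a_p,b_p]$ or $(b_p,a_p]$ respectively. Given a rising $p$ and a falling $p'$, put $x_i=x^p_{2i+1}$ and $y_i=x^{p'}_{2i-1}$. For $i,t\le N$,
$$u_{2t}(x_i)=\begin{cases}b_p&\text{if }i\ge t,\\ a_p&\text{otherwise,}\end{cases}\qquad u_{2t}(y_i)=\begin{cases}a_{p'}&\text{if }i\le t,\\ b_{p'}&\text{otherwise.}\end{cases}$$
If the two spans share a point $\theta$, the utilities $[u_{2t}\ge\theta]$ form a crossing. If the span of $p$ lies below that of $p'$, then $a_p<b_p\le b_{p'}<a_{p'}$, and the utilities $\frac12[u_{2t}\ge b_p]+\frac12[u_{2t}\ge a_{p'}]$ form a nesting. If it lies above, we reverse the numbering of the $2N+1$ indices. This exchanges rising and falling, and we again obtain a nesting.

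**No crossing.** In this case, no rising span meets a falling span. Thus, for each $\theta$, one of the sets $\{p:a_p<\theta\}$ and $\{p:b_p<\theta\}$ contains the other. Let $F(\theta)$ and $G(\theta)$ be their sizes divided by $m$. The proportion of $p$ with $\max(a_p,b_p)<\theta$ is then $\min(F(\theta),G(\theta))$. By (1) and Chebyshev's integral inequality for the nondecreasing functions $F$ and $G$,
$$1-c\ \ge\int_0^1\min(F,G)\ \ge\int_0^1FG\ \ge\int_0^1F\int_0^1G\ =(1-a)(1-b).$$
Therefore $(1-\max(a,b))^2\le1-c$, which is the second claim.

**No crossing and no nesting.** Now rising and falling indices cannot both exist. So $\max(a_p,b_p)$ equals $a_p$ for all $p$, or equals $b_p$ for all $p$. By (1), $c\le\max(a,b)$. □

We can now prove the main result. A pattern is *unbounded* in $\mathcal M$ if the models of $\mathcal M$ contain it in arbitrarily large sizes.

**Theorem 1.** *Let $\mathcal M$ be any nonempty family of ordinal models, and define its law by*
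$$\varphi_{\mathcal M}(v)=\begin{cases}0&\text{if diagonals are unbounded,}\\ v/2&\text{otherwise, if crossings are unbounded,}\\ 1-\sqrt{1-v}&\text{otherwise, if nestings are unbounded,}\\ v&\text{otherwise.}\end{cases}$$
*A function $\varphi$ is attainable on $\mathcal M$ if and only if $\varphi\le\varphi_{\mathcal M}$ on $[0,1]$. Bound queries and stationary deterministic policies suffice to attain it.*

*Proof.* In the first three cases, necessity follows from Proposition 2 by letting $N\to\infty$ and then $\varepsilon\to0$. In the last case, it follows because the constant utility $v$ belongs to every model. The function $0$ is trivially attainable.

In the remaining cases, fix $\varepsilon\in(0,1)$. Choose $N$ larger than the sizes of all the patterns that are bounded in $\mathcal M$, and take $\alpha$ from Lemma 1. Fix a model of $\mathcal M$ and an MDP. Call a stationary deterministic policy $\pi$ *good for $u$* if
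$$V(f^\pi,u)\ge\varphi_{\mathcal M}(V^*(u))-\varepsilon .$$
Only finitely many sets of good policies occur. Keep one utility for each such set, and fix an optimal stationary deterministic policy for each utility kept.

Draw $u_1,\dots,u_\alpha$ independently from any distribution on these utilities, and let $\pi_1,\dots,\pi_\alpha$ be their optimal policies. By Lemma 1, some $\pi_j$ is always good for some $u_i$ with $i\ne j$. By symmetry, $\pi_2$ is good for $u_1$ with probability at least $\alpha^{-2}$. Since $\pi_2$ and $u_1$ are independent, some fixed policy is good for $u_1$ with at least this probability. The minimax theorem now yields one distribution over policies whose draw is good with probability at least $\alpha^{-2}$ for *every* $u\in U$.

The procedure draws $k=\lceil\alpha^2\ln(1/\varepsilon)\rceil$ policies from this distribution. One of them is good with probability at least $1-\varepsilon$. To evaluate a policy $\pi$, it draws $x$ from $f^\pi$ and $\theta$ uniformly from $[0,1]$, and asks whether $u(x)\ge\theta$. The answer is yes with probability $V(f^\pi,u)$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(2k/\varepsilon))$ queries per policy estimate all $k$ values within $\varepsilon$, with probability at least $1-\varepsilon$.

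The policy with the best estimate thus has value at least $\varphi_{\mathcal M}(V^*(u))-3\varepsilon$ with probability at least $1-2\varepsilon$. Its expected value is at least $\varphi_{\mathcal M}(V^*(u))-5\varepsilon$. The number of queries depends only on $N$ and $\varepsilon$. □

For partial orders, the law can be read directly from the order. Call two chains *parallel* if every element of one is incomparable with every element of the other.

**Corollary 1.** *The law of a family of finite partial orders is:*

- *$0$, if their widths are unbounded;*
- *otherwise $v/2$, if they contain pairs of parallel chains that are both arbitrarily long;*
- *otherwise $1-\sqrt{1-v}$, if their sizes are unbounded;*
- *otherwise $v$.*

*Proof.* An antichain $x_1,\dots,x_N$ gives a diagonal with $u_t(x)=[x\ge x_t]$. Conversely, the rewards of a diagonal form an antichain. Assume from now on that the widths are at most $w$.

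Parallel chains $x_1<\dots<x_N$ and $y_N<\dots<y_1$ give a crossing with $u_t(x)=[x\ge x_t\text{ or }x\ge y_t]$. Conversely, in a crossing the $x_i$ are distinct, and so are the $y_j$. For $i<N$ and $j>1$, the utilities $u_1$ and $u_N$ rank $x_i$ and $y_j$ in strictly opposite ways, so these rewards are incomparable. Dilworth's theorem then gives two parallel chains of at least $(N-1)/w$ elements each.

Finally, an order of size at least $2Nw$ contains a chain $x_1<\dots<x_N<y_N<\dots<y_1$. This gives a nesting with $u_t(x)=\frac12[x\ge x_t]+\frac12[x\ge y_t]$. Conversely, a nesting of size $N$ requires $N$ distinct rewards. □

Theorem 1 also covers information that no single order expresses.

**Example 2.** *Let $E=\{1,\dots,n\}$, with $n$ arbitrary.*

- *Pass/fail utilities, which are nondecreasing and take at most two values, contain no pattern of size $2$. Their law is $v$.*
- *Suppose that the utility respects one of $k$ given total orders, with $k$ fixed. Any two utilities of a diagonal or a crossing rank some pair in strictly opposite ways, so these patterns have size at most $k$. Nestings are unbounded, and the law is $1-\sqrt{1-v}$.*
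- *Single-dipped utilities (nonincreasing, then nondecreasing) contain no diagonal of size $3$. They contain a crossing on $y_1<\dots<y_N<x_1<\dots<x_N$. Their law is $v/2$.*
- *Single-peaked utilities include the indicator of each reward. Their law is $0$.*

## 5 SOLVING METHODS

The number of queries in Theorem 1 comes from Ramsey's theorem and is enormous. For total and partial orders, we now give deterministic methods with polynomial bounds. We call a procedure *efficient* if it performs polynomially many arithmetic operations and solves polynomially many linear programs of polynomial size.

For a distribution $f$ on a chain, $f(>a)$ denotes the mass above $a$, and similarly for other inequalities. The *$d$-quantiles* of $f$ are the rewards $\min\{x:f(\le x)\ge j/d\}$ for $j=1,\dots,d$. An interval containing none of them has mass less than $1/d$.

The reference point criterion of [18, 19] evaluates a distribution $\rho$ against a reference $\rho'$ by
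$$W(\rho,\rho')=\sum_{x\ge x'}\rho(x)\rho'(x').$$
Note that
$$\rho'(>a)=1\quad\Longrightarrow\quad\rho(>a)\ge W(\rho,\rho').\tag{2}$$
The next lemma, a weighted form of the existence of maximal lotteries [9], removes the need to choose a reference.

**Lemma 2.** *Let $P$ be a nonempty polytope, given by linear constraints, whose coordinates include distributions $\rho_1,\dots,\rho_k$ on chains. Let $c_1,\dots,c_k\ge0$. One linear program yields a point of $P$ such that*
$$\sum_ic_iW(\rho_i,\rho'_i)\ge\frac12\sum_ic_i$$
*for the distributions $\rho'_1,\dots,\rho'_k$ of every point of $P$.*

*Proof.* The left-hand side is bilinear. The inequality holds when $\rho=\rho'$, because $W(\rho_i,\rho_i)\ge1/2$. By the minimax theorem, one point satisfies it against all points of $P$. Dualizing the inner minimization turns the max-min problem into a linear program. □

### 5.1 Total Orders

Let $E=\{1,\dots,n\}$, let $u$ be nondecreasing, and fix an integer $d$. For $j=1,\dots,d$, let $t_j$ be the least reward with $u(t_j)\ge j/d$, or $n+1$ if there is none.

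To *rate* a reward $x$ is to learn $\lfloor du(x)\rfloor$. Any $m$ rewards can be rated with at most $m+d$ bound queries. Indeed, go through them in increasing order, each time asking whether the current reward reaches the next multiple of $1/d$. A yes raises the level, and a no moves on to the next reward.

Let $X$ be the set of rated rewards. For each $j$, we know the consecutive elements $a_j,b_j$ of $X\cup\{0,n+1\}$ such that $a_j<t_j\le b_j$. The indices $j$ with the same pair $(a_j,b_j)$ form a *block*. Define a pessimistic utility and an optimistic polyhedron:
$$u_X(x)=\frac1d\sum_j[x\ge b_j],\qquad Z_X=\{z\in\mathbb R^d:\ \exists f\in K\ \ \forall j,\ f(>a_j)\ge z_j\}.$$
We always have $u_X\le u$. As $X$ grows, $u_X$ can only increase and blocks can only split. Let $\bar z$ denote the mean of the coordinates of $z$.

**Lemma 3.** *Given $z\in Z_X$, one can efficiently find at most $2d$ rewards such that, after rating them, the new rated set $X'$ satisfies at least one of the following:*

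1. *the number of blocks has increased;*
2. *$z\notin Z_{X'}$;*
3. *$V^*(u_{X'})\ge\sigma(\bar z)-1/d$.*

*Proof.* If $\bar z\le0$, item 3 is trivial, so assume $\bar z>0$. Number the blocks $B=1,\dots,k$ in increasing order. Let $(a_B,b_B)$ be the pair of block $B$, and let $\omega_B$ be its size divided by $d$. Note that $b_B\le a_C$ for $B<C$.

Let $p_B$ be the maximum of $0$ and of all $z_j$ with $j$ in blocks $B,\dots,k$. Put $p_{k+1}=0$ and $m_B=p_B-p_{B+1}\ge0$. A distribution $f\in K$ witnesses $z\in Z_X$ if and only if $f(>a_B)\ge p_B$ for all $B$. In particular, $p_1\le1$. Cutting the mass of such an $f$, from the top, into slices of sizes $m_k,\dots,m_1$ gives distributions $\rho_B$ with
$$\sum_Bm_B\rho_B\le f\quad\text{pointwise},\qquad\rho_B(>a_B)=1.\tag{3}$$
Here and below, $\rho_B$ is omitted when $m_B=0$. Let $P$ be the nonempty polytope of all $(f,\rho)$ with $f\in K$ that satisfy (3). Put $c_B=\omega_Bm_B$ and $D=\sum_Bc_B$, and let $B^*$ maximize $c_B$.

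**Two candidates.** The first candidate $(f,\rho)\in P$ is given by Lemma 2 with weights $c_B$. The second candidate $(g,\gamma)\in P$ maximizes the least element of the support of $\gamma_{B^*}$. This is a constrained quantile optimization, solved by at most $n$ linear programs. We rate the $d$-quantiles of $f$ and of $g$.

Suppose that items 1 and 2 fail. The blocks, and hence the $m_B$, are unchanged. Let $(a'_B,b'_B)$ be the new pairs. Slicing a witness of $z\in Z_{X'}$ gives a point $(f',\rho')$ with $\rho'_B(>a'_B)=1$ for all $B$. This point lies in $P$ because $a'_B\ge a_B$. By (2) and the choice of the candidates,
$$\sum_Bc_B\,\rho_B(>a'_B)\ge D/2,\qquad\gamma_{B^*}(>a'_{B^*})=1.\tag{4}$$

**Their values.** Put
$$\Gamma=\sum_{B<C}\omega_Bm_C,\qquad\Lambda=\sum_{B<C}m_B\omega_C .$$
No rated reward lies strictly between $a'_B$ and $b'_B$, so $f(\ge b'_B)\ge f(>a'_B)-1/d$. For $C>B$, we have $a'_B<b_B\le a_C$, so $\rho_C(>a'_B)=1$. By (3),
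$$V(f,u_{X'})=\sum_B\omega_Bf(\ge b'_B)\ \ge\ \Gamma+\sum_Bc_B\,\rho_B(>a'_B)-\frac1d .$$
The same inequality holds for $(g,\gamma)$. Set $\ell=1-\Gamma-D$ and $\kappa=\min(D/2,\,D-c_{B^*})$. By (4),
$$V^*(u_{X'})\ \ge\ \Gamma+\max(D/2,\,c_{B^*})-\frac1d\ =\ 1-(\ell+\kappa)-\frac1d.\tag{5}$$

**The square root.** Since $\Gamma+\Lambda+D=p_1\le1$, we have $\ell\ge\Lambda\ge0$. The Cauchy–Schwarz inequality gives
$$\sqrt{\ell\,\Gamma}\ \ge\sqrt{\Lambda\Gamma}\ \ge\sum_{B<C}\sqrt{c_Bc_C}\ \ge\sum_{B\ne B^*}\sqrt{c_Bc_{B^*}}\ \ge D-c_{B^*}\ \ge\kappa .$$
Together with $2\kappa\le D$, this yields
$$(\ell+\kappa)^2\le\ell^2+\ell D+\ell\,\Gamma=\ell .$$
Finally, $\bar z\le\sum_B\omega_Bp_B=\Gamma+D$, so $\ell\le1-\bar z$. Item 3 now follows from (5). □

A cutting-plane method chooses the vectors $z$ to which the lemma is applied.

**Theorem 2.** *For totally ordered rewards and $\varepsilon\in(0,1/2)$, a deterministic procedure asks $O(\varepsilon^{-2}\log(1/\varepsilon))$ bound queries and returns a stationary deterministic policy $\pi$ with*
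$$\big(1-V(f^\pi,u)\big)^2\ \le\ 1-V^*(u)+\varepsilon .$$
*The procedure is efficient in the size of the MDP and $1/\varepsilon$. In particular, $\pi$ has value at least $(V^*(u)-\varepsilon)/2$ and regret at most $1/4+\varepsilon$.*

*Proof.* Let $d=\lceil4/\varepsilon\rceil$ and $v=V^*(u)$. Let $f^*\in K$ be optimal, put $z^*_j=f^*(\ge t_j)$, and consider the cube
$$Q=\prod_j\,[z^*_j-1/d,\ z^*_j]\ \subset[-1,1]^d .$$
This cube is unknown to the procedure, but it lies in $Z_X$ for every $X$. The mean of $z^*$ is the value of $f^*$ for the utility $\lfloor du\rfloor/d$. Hence all points of $Q$ have mean at least $v-2/d$.

Start from $X=\emptyset$, and run Vaidya's algorithm for at most the $O(d\log d)$ calls that it needs for such a cube. When it proposes $z$, apply Lemma 3 repeatedly, updating $X$, until one of the following happens.

- We find $z\notin Z_X$, possibly at once. We return a hyperplane separating $z$ from $Z_X$, obtained by linear programming.
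- An application creates no block and leaves $z\in Z_X$. We *accept* $z$ and return the half-space $\{z':\bar z'\ge\bar z\}$.

An application that creates no block ends the call, and at most $d-1$ applications create a block. There are thus $O(d\log d)$ applications in total, each using at most $3d$ queries.

Some $z$ with $\bar z\ge v-2/d$ is accepted. Otherwise, every proposed point would lie outside $Q$ and every answer would be a valid separation from $Q$, contradicting [16]. By item 3 of Lemma 3, the final set $X$ satisfies $V^*(u_X)\ge\sigma(v-2/d)-1/d$.

Return a stationary deterministic policy $\pi$ that is optimal for $u_X$. Put $e=1-V(f^\pi,u)$ and $R=\sqrt{1-v+2/d}$. As $u\ge u_X$, we have $e\le R+1/d$. If $e>R$, then $e^2-R^2=(e-R)(e+R)\le2/d$, since $e\le1$. In all cases, $e^2\le1-v+4/d$. The last two claims follow from $e^2\ge2e-1$ and $e^2\ge e-1/4$. □

Near-optimality, by contrast, essentially requires locating every threshold by binary search.

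**Proposition 3.** *Let $\varepsilon\le1/8$, and let $\varepsilon n$ exceed a sufficiently large constant. On $n$ totally ordered rewards, the worst-case number of questions needed for expected regret at most $\varepsilon$ is $\Theta(\varepsilon^{-1}\log(\varepsilon n))$.*

*Proof.* For the upper bound, take $d=\lceil1/\varepsilon\rceil$ and rate $d$ evenly spaced rewards. Find each $t_j$ by binary search among the $O(n/d)$ remaining candidates, and optimize $\lfloor du\rfloor/d$.

For the lower bound, let $m=\lfloor1/(8\varepsilon)\rfloor$ and $N=\lfloor n/(2m)\rfloor$. Place $m$ copies of Example 1 on consecutive segments of $E$, and start in a uniformly chosen copy. On segment $g=1,\dots,m$, use the utility $(g-1+u_{\tau_g})/m$. Here $u_t$ is the utility of Example 1 and $\tau$ is uniform in $\{1,\dots,N\}^m$. Any remaining rewards are placed at the top, with utility $1$.

A policy makes a possibly random guess of $\tau$, and each wrong coordinate costs $1/(4m^2)$. Regret at most $\varepsilon$ therefore requires at least $m/2$ correct coordinates on average. Hence at least $m/4$ must be correct with probability at least $1/3$. A fixed policy achieves this with probability at most $2^mN^{-m/4}$. Once its random choices are fixed, a procedure with $q$ questions has at most $2^q$ outputs. Thus $2^{q+m}N^{-m/4}\ge1/3$, which gives $q\ge\frac m4\log_2N-m-2$. □

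### 5.2 Partial Orders

The reference point candidate alone gives the law $v/2$. It does so in a multiplicative form, which remains informative when the optimal value is small.

**Theorem 3.** *Let the rewards be partially ordered with width $w$, and let $\varepsilon,\eta\in(0,1/4)$. A deterministic procedure asks a number of bound queries polynomial in $w$, $1/\varepsilon$ and $\log(1/\eta)$, and returns a stationary deterministic policy $\pi$ with*
$$V(f^\pi,u)\ge(1/2-2\varepsilon)\,V^*(u)-\eta .$$
*The procedure is efficient in these parameters and the size of the MDP.*

*Proof.* Partition $E$ into $w$ chains, which can be done by bipartite matching. Take levels $0=\theta_0<\theta_1<\dots<\theta_J=1$ with $\theta_1\le\eta$, with $\theta_l=(1-\varepsilon)\theta_{l+1}$ for $1\le l<J$, and with $J=O(\varepsilon^{-1}\log(1/\eta))$. Rounding $u$ down to these levels gives a utility $\tilde u\ge(1-\varepsilon)u-\eta$. To rate $x$ now means to learn $\tilde u(x)$.

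Let $j$ range over the $d=wJ$ pairs formed by a chain and a level $\theta_l>0$. Give such a pair the weight $\omega_j=\theta_l-\theta_{l-1}$, so that $\sum_j\omega_j=w$. Define $t_j$, $a_j$, $b_j$ and $Z_X$ as before, using the level of $j$ and restricting every set indexed by $j$ to the chain of $j$. Put $u_X(x)=\sum_j\omega_j[x\ge b_j]$. Again $u_X\le u$, and $u_X$ can only increase with $X$.

Given $z\in Z_X$, let $P$ consist of all $(f,\rho)$ such that $f\in K$ and, for each $j$ with $z_j>0$, $\rho_j$ is a distribution with $\rho_j(>a_j)=1$ and $z_j\rho_j\le f$. Conditioning a witness of $z\in Z_X$ on each set $\{x>a_j\}$ shows that $P$ is nonempty. Apply Lemma 2 with weights $\omega_jz_j$ to obtain $(f,\rho)$, and rate the $\lceil1/\varepsilon\rceil$-quantiles of each $\rho_j$. This takes $O(d/\varepsilon)$ queries.

Suppose that $z\in Z_{X'}$ afterwards. Conditioning a new witness gives a point of $P$ with $\rho'_j(>a'_j)=1$ whenever $z_j>0$. By (2),
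$$V(f,u_{X'})\ \ge\sum_{j:\,z_j>0}\omega_jz_j\big(\rho_j(>a'_j)-\varepsilon\big)\ \ge\ (1/2-\varepsilon)\,\omega\cdot z .$$
In this case, we accept $z$ and return the half-space $\{z':\omega\cdot z'\ge\omega\cdot z\}$. If $z$ lies outside $Z_X$, before or after the rating, we return a separating hyperplane.

Run Vaidya's algorithm as in Theorem 2, now for the cube of side $\eta/w$ below $z^*$. Since $\omega\cdot z^*=V(f^*,\tilde u)$, all points of this cube satisfy
$$\omega\cdot z\ge(1-\varepsilon)V^*(u)-2\eta .$$
Hence some $z$ satisfying this inequality is accepted within $O(d\log(d/\eta))$ calls. An optimal stationary deterministic policy for the final $u_X$ then has value at least $(1/2-\varepsilon)\big((1-\varepsilon)V^*(u)-2\eta\big)$, which gives the claim. □

The factor $1/2$ cannot be improved, even for total orders. This follows from Proposition 2, because $\sigma(v)/v\to1/2$ as $v\to0$.

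## 6 CONCLUSION

We determined what ordinal information about rewards is worth when elicitation may not grow with the problem. Every family of ordinal models obeys one of four laws, and the MDPs with ordinal rewards of [19] obey the law $1-\sqrt{1-v}$. Reference points and quantiles, proposed there as dual criteria, attain this law when they are used together to choose the questions.

Like quantile optimality, our guarantees refer to a given initial distribution. The laws are exact, but we do not claim that the numbers of queries in Theorems 1–3 are optimal. In particular, Theorem 2 uses fewer queries than binary search only on very long scales. It remains open to find the best dependence on $\varepsilon$, and to decide whether polynomial bounds hold for all ordinal models.
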